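# The Memory Cost of Pairwise Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

AUC and its surrogates are averages over pairs of examples, which makes them hard to compute from a stream. One can keep sufficient statistics, as for the square loss, or keep a random buffer, which applies to any loss but is inaccurate. We determine the best accuracy that a given memory allows for **every** bounded pairwise loss. Let $\tau_m$ be the root-mean-square error of the best rank-$m$ approximation of the loss, under the least favorable class distributions. With memory $m$, the optimal error is $\tau_m/\sqrt m$ in one pass over an arbitrary stream, $\tau_m/m$ in two or any larger constant number of passes, and $\tau_m/\sqrt{mn}$ in one pass over $n$ independent pairs. Our upper bounds count stored examples and our lower bounds count bits. Apart from this, the first two results are tight up to constant factors in memory and error, and the third up to logarithmic factors. As an application, maximizing the true AUC of linear scorers in fixed dimension $d\ge2$ in one pass takes memory $\tilde\Theta(\epsilon^{-2d/(d+1)})$.

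**Keywords:** AUC, pairwise learning, U-statistics, data streams, low-rank approximation

## 1 Introduction

The AUC of a scorer compares every positive example with every negative one, and so do the surrogate losses used to optimize it. An algorithm that reads a stream must therefore account for the interaction of each new example with examples it has already discarded.

There are two standard responses. Zhao et al. (2011) and Kar et al. (2013) keep a random buffer of $m$ examples, which gives error of order $1/\sqrt m$. Kar et al. leave data-dependent buffer policies for future work. Gao et al. (2013) instead choose the square loss, for which class means and covariances determine the objective exactly. Neither approach says what is possible for a given loss, or which property of the loss decides the answer.

Sharp answers are known in special cases. Karnin et al. (2016) settle rank queries. Andoni et al. (2020) and Li et al. (2023) treat the hinge loss, and Li et al. (2021) prove spectral lower bounds for $\ell_p$ losses. General upper bounds follow from discrepancy (Karnin and Liberty, 2019) and from eigenvalue decay of positive definite kernels (Carrell et al., 2025). Closest to our work, Gopalan et al. (2025) study pairwise averages in two-party communication. They introduce a debiasing protocol and spectral lower bounds, and settle the worst bounded function, equality and greater-than.

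We show that a single sequence governs every bounded pairwise loss, with no assumption of convexity, symmetry or smoothness. The number $\tau_m$ measures how far the loss is from having $m$ sufficient statistics. The optimal errors with memory $m$ are as follows.

| Access to the data | Optimal error |
|---|---|
| One pass, arbitrary order | $\tau_m/\sqrt m$ |
| Two passes, or any larger constant number | $\tau_m/m$ |
| One pass, $n$ independent pairs | $\tau_m/\sqrt{mn}$ |

Thus, for every loss, a second pass is worth a factor $\sqrt m$, a third is worth essentially nothing, and independence is worth a factor $\sqrt n$. All three rates are attained by weighted buffers. In the independent case, bounded memory can reproduce the batch value to within $o(1/\sqrt n)$ only if the loss has finite rank, as the square loss does.

Section 2 fixes the models and Section 3 gives the algorithms. Section 4 states the results, which are proved in Section 5. Section 6 works out examples, and Section 7 concludes.

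## 2 Preliminaries

Positive instances $x$ lie in a space $\mathcal X$ and negative instances $y$ in a space $\mathcal Y$. A *pairwise loss* is a measurable function $k:\mathcal X\times\mathcal Y\to[-1,1]$. For finitely supported signed measures, write
$$k(P,y)=\sum_xP(x)k(x,y),\qquad k(P,Q)=\sum_yQ(y)k(P,y).$$
If $P,Q$ are the empirical distributions of the two classes, the batch value is
$$U=k(P,Q)=\frac1{n_+n_-}\sum_{s,t}k(x_s,y_t).$$
For real scores and $k(x,y)=\mathbb I[x>y]+\frac12\mathbb I[x=y]$, this is the AUC.

The *error* of an estimate $\hat U$ is the worst-case value of $(\mathbb E(\hat U-U)^2)^{1/2}$. We use two kinds of streams.

- In an *arbitrary stream*, the examples and their order are fixed in advance. The expectation is over the coins of the algorithm.
- An *independent stream* is $x_1,y_1,\dots,x_n,y_n$, with all terms independent, $x_t\sim\mu$ and $y_t\sim\nu$. The length $n$ is known. The worst case is over unknown finitely supported $\mu,\nu$, and the expectation includes the data.

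Memory means what is retained between examples. In upper bounds, a *word* holds one instance or one number. In lower bounds we count bits, while the clock, random bits and computation are free. For independent streams the lower bound also allows a free *accumulator*: at each step the algorithm may add a real number to a register it cannot read, and this register is its output.

We write $|\cdot|$ for the Euclidean norm and $c,C$ for positive absolute constants. We use four standard facts.

- **Index** (Kremer et al., 1999). Alice has $u\in\{\pm1\}^q$ and Bob has $j$. If one message lets Bob find $u_j$ with probability $2/3$, it has $\Omega(q)$ bits, even with public coins.
- **Gap-Hamming** (Chakrabarti and Regev, 2012). Alice has $u$ and Bob has $v$, both in $\{\pm1\}^q$. Distinguishing $u^\top v\ge\sqrt q$ from $u^\top v\le-\sqrt q$ with probability $2/3$ takes $\Omega(q)$ bits, with public coins and any number of rounds.
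- **Concentration** (Talagrand, 1995). If $\phi$ is convex and 1-Lipschitz and $u$ is uniform on $\{\pm1\}^r$, then $\Pr[|\phi(u)-\operatorname{Med}\phi|\ge t]\le4e^{-t^2/16}$.
- **Data processing.** If an event has probability $p$ under the law of $(u,W)$ and $p'$ under the product of its marginals, then $I(u;W)\ge p\ln(1/p')-\ln2$.

## 3 The Balanced Reservoir Approach

We keep a list of instances with positive weights. When the list is too long, we move the weights randomly along a direction that hardly affects the loss, until a weight reaches zero or a cap.

> **Algorithm 1: Compress$(\kappa)$**
>
> **Input:** instances with weights in $(0,\kappa]$ and total weight at most $m\kappa$.
>
> While the list has at least $3m+2$ entries:
>
> 1. Select $N=2m+2$ entries $x_1,\dots,x_N$ with weights below $\kappa$. Let $a$ be their weight vector, and put $k_y=(k(x_i,y))_{i\le N}$.
> 2. Among matrices $\rho\succeq0$ with $\operatorname{tr}\rho=1$ and $\rho\mathbf1=0$, minimize $\sup_yk_y^\top\rho k_y$. Diagonalize $\rho=\sum_jp_jv_jv_j^\top$ with $p_j>0$.
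> 3. Let $s_j^\pm>0$ be the largest steps with $a\pm s_j^\pm v_j\in[0,\kappa]^N$. Draw $j$ with probability proportional to $p_j/(s_j^+s_j^-)$.
> 4. With probability $s_j^-/(s_j^++s_j^-)$, add $s_j^+v_j$ to $a$. Otherwise subtract $s_j^-v_j$.
> 5. Delete entries of weight zero.

Total weight is preserved, so at most $m$ entries are at the cap and Step 1 is possible. Each iteration deletes an entry or brings one to the cap, so the loop ends. For negative instances we exchange the roles of $x$ and $y$.

In one pass, insert the $t$-th positive with weight 1 and call Compress$(\lceil t/m\rceil)$. Treat the negatives likewise, with independent coins. Normalize the two lists to distributions $\hat P,\hat Q$, and output $k(\hat P,\hat Q)$.

**Using a second pass.** In the first pass, compute $\hat P$ as above. Also draw $m$ independent uniform negatives by reservoir sampling, and let $\tilde Q$ be their empirical distribution. In the second pass, compute $k(\hat P,Q)$ and $k(P,\tilde Q)$ with two counters. Output
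$$k(\hat P,Q)+k(P,\tilde Q)-k(\hat P,\tilde Q).\tag{1}$$
This is the debiasing identity of Gopalan et al. (2025), applied to a balanced reservoir.

**Dealing with independent data.** Here later examples can play the role of a second pass. We describe how to estimate the sum of $k(x,y)$ over pairs in which the positive arrives first. A symmetric procedure with independent coins handles the other pairs, and the total is divided by $n^2$.

Group consecutive positives into level-0 lists of $m$ entries with weight 1. Whenever two lists of level $h-1$ exist, unite them and call Compress$(2^h)$ to obtain a list of level $h$. When a negative $y$ arrives, add to the estimate its weighted loss against all current lists, including the unfinished one.

Each merge changes the weights by a signed measure $\Delta$. Suppose that $R$ negatives are still to come after a merge at level $h$, and put $\lambda=\min(R,2^hm)$. Retain $\Delta$ during the next $\lambda$ negatives. For each such negative $y$, subtract from the estimate
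$$(R/\lambda)\,k(\Delta,y).\tag{2}$$

To make the memory independent of $n$, fix a length $L$. If $n>2L$, cut the stream into segments of lengths $n_j\in[L,2L]$. Run the procedure on each, and average the results with weights $n_j/n$.

**Remark.** Martingale moves that preserve given statistics come from balanced sampling (Deville and Tillé, 2004; Chauvet and Tillé, 2006); see also Cohen et al. (2011). Steering a walk by a semidefinite program goes back to Bansal (2010). Step 2 has one constraint per distinct vector $k_y$. There are polynomially many for the AUC and for halfspaces in fixed dimension. We claim no running-time bound for an arbitrary loss.

Finite precision suffices. After each call, randomly round the weights to multiples of $2^{-b}$, preserving their expectations and their sum. This changes each weighted loss by $O(m2^{-b})$, so $b=O(\log(n/\epsilon))$ is enough for error $\epsilon$ on $n$ examples.

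## 4 Main Theoretical Result

**Definition.** The *rank-$m$ residual* of $k$ is
$$\tau_m=\sup_{\mu,\nu}\ \inf_{f_i,g_i}\Big(\mathbb E_{x\sim\mu,\,y\sim\nu}\Big[k(x,y)-\sum_{i=1}^mf_i(x)g_i(y)\Big]^2\Big)^{1/2},$$
where $\mu,\nu$ range over probability distributions.

Equivalently, $\tau_m^2=\sup_{\mu,\nu}\sum_{j>m}\sigma_j^2$, where $\sigma_j$ are the singular values of $k$ as an operator from $L^2(\nu)$ to $L^2(\mu)$. The approximation may depend on the distributions, as in the probabilistic dimension of Kamath et al. (2020). Our algorithms are not told these distributions.

The first theorem shows that no one-pass summary improves substantially on a weighted buffer. Its proof is in Section 5.1.

**Theorem 1.** On arbitrary streams, one pass with $O(m)$ words achieves error at most $3\tau_m/\sqrt m$. Every one-pass algorithm with $M\ge1$ bits has error at least
$$c\,\tau_{CM}/\sqrt M.$$

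The next theorem determines the value of further passes. Its proof is in Section 5.2.

**Theorem 2.** On arbitrary streams, two passes with $O(m)$ words achieve error at most $2\tau_m/m$. Every $p$-pass algorithm with $M\ge1$ bits has error at least
$$c\,\tau_{CpM}/(pM).$$

Both lower bounds hold already with $C(pM)^2/\tau_{CpM}$ examples per class, where $p=1$ in Theorem 1. Theorem 2 and its proof also characterize the two-party communication complexity of estimating $k(P,Q)$ for every $k$, up to the word length.

We next turn to independent data. The proof is in Section 5.3.

**Theorem 3.** Let $\tau\in(0,1]$ satisfy $\tau\ge\tau_m$, and put $\Lambda=\log_2(2m/\tau)$. On independent streams, one pass with $O(m\Lambda)$ words achieves error
$$O\Big(\tau\sqrt{\Lambda/(mn)}\Big).$$
For $M\ge1$ and $n\ge CM$, every one-pass algorithm with $M$ bits and a free accumulator has error at least
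$$c\,\tau_{CM}/\sqrt{Mn}.$$

The sampling fluctuation of $U$ is $O(1/\sqrt n)$. Theorem 3 says that streaming adds an error on the same scale, with coefficient $\tau_m/\sqrt m$. Moreover, $\tau_m=0$ only if every finite submatrix of $k$ has rank at most $m$. Finite rank is therefore necessary for bounded memory to track the batch value within $o(1/\sqrt n)$.

The one-pass result extends to optimization. For a finite family $\{k_w:w\in\mathcal W\}$, let $\bar\tau_m$ be the larger of the residuals of the two losses
$$(x,(w,y))\mapsto k_w(x,y),\qquad ((w,x),y)\mapsto k_w(x,y).$$

**Corollary 4.** One pass with $O(m\log(2|\mathcal W|))$ words finds, with probability $0.9$, a minimizer of $k_w(P,Q)$ up to an additive $O(\bar\tau_m/\sqrt m)$. Every $M$-bit one-pass summary that evaluates $k_w(P,Q)$ for a subsequently given $w$ has error at least $c\bar\tau_{CM}/\sqrt M$.

For the AUC, the lower bound holds even if only a maximizer is requested. Both statements are proved in Section 5.4.

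**Theorem 5.** Fix $d\ge2$. Consider finding, with probability $2/3$ and in one pass over $n$ arbitrary examples in $\mathbb R^d$, a nonzero linear scorer whose AUC is within $\epsilon$ of the best. Then $O_d(\epsilon^{-2d/(d+1)}\log n)$ words suffice. For small $\epsilon$, $\Omega_d(\epsilon^{-2d/(d+1)}/\log(1/\epsilon))$ bits are necessary, already for $n=\operatorname{poly}(1/\epsilon)$.

Up to logarithms, the upper bound in Theorem 5 also follows from streaming $\epsilon$-approximations (Bagchi et al., 2007).

## 5 Proofs

### 5.1 Proof of Theorem 1

We begin with the property of Algorithm 1 that gives all our upper bounds.

**Lemma 6.** Start from a fixed weighted list, and perform a fixed sequence of insertions and calls of Compress. Let $\Delta$ be the total change made by the calls, and let $a_{\rm end}$ be the final weight vector. Then $\mathbb E\Delta=0$ and, for every $y$,
$$\mathbb E\,k(\Delta,y)^2\le2\tau_m^2\,\mathbb E|a_{\rm end}|^2.$$

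*Proof.* Consider one iteration and any distribution $\nu$. Apply the definition of $\tau_m$ with $\mu$ uniform on the $N$ selected entries. This gives a subspace $F\subseteq\mathbb R^N$ of dimension at most $m$ with
$$\mathbb E_\nu\operatorname{dist}(k_y,F)^2\le N\tau_m^2.$$
The orthogonal complement of $F+\mathbb R\mathbf1$ has dimension at least $N/2$. Its projector, normalized to trace one, is a feasible $\rho$ with $\mathbb E_\nu k_y^\top\rho k_y\le2\tau_m^2$.

The feasible set and the closed convex hull of $\{k_yk_y^\top\}$ are compact and convex. By the minimax theorem, the matrix chosen in Step 2 satisfies $k_y^\top\rho k_y\le2\tau_m^2$ for every $y$.

Let $\delta$ be the move in Step 4. Given $j$, it has mean zero and second moment $s_j^+s_j^-v_jv_j^\top$. The probabilities in Step 3 therefore make $\mathbb E\delta\delta^\top$ proportional to $\rho$. Conditionally on the past,
$$\mathbb E(\delta^\top k_y)^2\le2\tau_m^2\,\mathbb E|\delta|^2.$$
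The moves form a martingale difference sequence of bounded length, so their variances add. Each move increases the expected squared norm of the weights by $\mathbb E|\delta|^2$, and insertions do not decrease it. Hence $\sum\mathbb E|\delta|^2\le\mathbb E|a_{\rm end}|^2$. ∎

**Upper bound.** If $n_+<m$, then $\hat P=P$. Otherwise $|a_{\rm end}|^2\le n_+\lceil n_+/m\rceil\le2n_+^2/m$. In both cases,
$$\mathbb E\,k(\hat P-P,y)^2\le4\tau_m^2/m\quad\text{for every }y.\tag{3}$$
The same holds for the negatives. Now
$$k(\hat P,\hat Q)-k(P,Q)=k(\hat P-P,\hat Q)+k(P,\hat Q-Q).$$
The two terms are orthogonal, because $\hat P$ is unbiased and independent of $\hat Q$. By Jensen's inequality, each has second moment at most $4\tau_m^2/m$. This proves the upper bound.

For the lower bounds, we extract a well-invertible submatrix from a large residual. The maximal-volume argument is familiar from restricted invertibility (Naor and Youssef, 2017). We apply it first to rows and then to columns. Fix any $x^0,y^0$, and put
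$$k'(x,y)=k(x,y)-k(x^0,y)-k(x,y^0)+k(x^0,y^0).$$

**Lemma 7.** If $0<\tau<\tau_{2q+2}$, there are points $x^1,\dots,x^{2q}$ and $y^1,\dots,y^q$ such that $D=(k'(x^i,y^j))_{i,j}$ has full column rank and
$$\operatorname{tr}(D^\top D)^{-1}\le32/\tau^2.$$
In particular, at least $q/2$ squared singular values of $D$ are at least $q\tau^2/64$.

*Proof.* Suppose a bounded set in a Hilbert space has a member at distance at least $\delta$ from each subspace of dimension less than $r$. Choose $r$ members spanning at least half the supremal volume. Each is at distance at least $\delta/2$ from the span of the others, since otherwise an exchange would more than double the volume. The diagonal entries of the inverse Gram matrix are the inverse squares of these distances. Its trace is thus at most $4r/\delta^2$.

Since $k-k'$ has rank at most two, there are $\mu,\nu$ under which every rank-$2q$ approximation of $k'$ has error greater than $\tau$. Apply the observation to the rows $k'(x,\cdot)\in L^2(\nu)$, with $r=2q$ and $\delta=\tau$. We obtain $x^1,\dots,x^{2q}$ whose Gram matrix $G$ satisfies $\operatorname{tr}G^{-1}\le8q/\tau^2$.

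By Cauchy–Schwarz, the $q$ smallest eigenvalues of $G$ sum to at least $q\tau^2/8$. But $G$ is also the second-moment matrix of the column $(k'(x^i,y))_{i\le2q}$ for $y\sim\nu$. So for each subspace of dimension less than $q$, some column has squared distance at least $q\tau^2/8$ from it. Apply the observation again, with $r=q$ and $\delta^2=q\tau^2/8$. The last assertion follows from Markov's inequality. ∎

**Lower bound.** Take $D$ from Lemma 7. Suppose Alice has $u\in\{\pm1\}^q$ and Bob has $b\in\mathbb R^q$ with $\|b\|_1\le1$. Multiplying both coordinatewise by public random signs, we may assume that $u$ is uniform.

Alice computes $\alpha=D(D^\top D)^{-1}u$. Then $\alpha^\top D=u^\top$, and
$$\mathbb E\|\alpha\|_1^2\le2q\operatorname{tr}(D^\top D)^{-1}\le64q/\tau^2.$$
With probability at least $0.99$ we have $\|\alpha\|_1\le A:=80\sqrt q/\tau$. Assume that this happens.

Split $\alpha$ and $b$ into positive and negative parts. Let $P^\pm$ put mass $\alpha_i^\pm/A$ on $x^i$ and the remaining mass on $x^0$. Let $Q^\pm$ put mass $b_j^\pm$ on $y^j$ and the remaining mass on $y^0$. Then
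$$k(P^+-P^-,\,Q^+-Q^-)=\alpha^\top Db/A=u^\top b/A.\tag{4}$$

Each of these distributions is within total variation $O(q/n)$ of the empirical distribution of $n$ examples. Run a streaming algorithm of error $\epsilon$ on the four pairs of distributions, with Alice's positives first. By (4), this estimates $u^\top b$ with root-mean-square error
$$O\big(A(\epsilon+q/n)\big).\tag{5}$$

Take $b=e_j$. If $\epsilon\le c\tau/\sqrt q$ and $n\ge Cq^2/\tau$, Chebyshev's inequality gives a protocol for Index with one message of $4M$ bits. This is impossible when $q$ is a sufficiently large multiple of $M$. Taking $\tau=\tau_{CM}/2$, with $CM\ge2q+2$, proves the theorem. ∎

### 5.2 Proof of Theorem 2

The estimate (1) differs from $U$ by $-k(\hat P-P,\tilde Q-Q)$. Given $\hat P$, this is an average of $m$ independent centered variables, each of variance at most $\mathbb E_{y\sim Q}k(\hat P-P,y)^2$. By (3), the mean squared error is at most $4\tau_m^2/m^2$.

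For the lower bound, use (4) with $b=v/q$ and $v\in\{\pm1\}^q$. Simulating four $p$-pass runs costs at most $8pM$ bits. If $\epsilon\le c\tau/q$ and $n\ge Cq^2/\tau$, then (5) gives an estimate of $u^\top v$ with root-mean-square error at most $\sqrt q/10$. This solves Gap-Hamming, which is impossible when $q$ is a sufficiently large multiple of $pM$. Take $\tau=\tau_{CpM}/2$. ∎

### 5.3 Proof of Theorem 3

**Upper bound.** First consider a single segment of length $n$. After the correction (2), a merge at level $h$ contributes the error
$$\sum_t c_t\,k(\Delta,y_t),$$
where the sum runs over the $R$ later negatives. Here $c_t=1-R/\lambda$ for the first $\lambda$ of them, and $c_t=1$ afterwards. There is no error if $R=0$. Otherwise,
$$\sum_tc_t=0,\qquad\sum_tc_t^2=R^2/\lambda-R\le n^2/(2^hm).$$

The merged list has total weight $2^hm$ and cap $2^h$. Lemma 6 therefore gives $\mathbb E\,k(\Delta,y)^2\le2\tau^24^hm$. The later negatives are i.i.d. and independent of $\Delta$. Since $\sum_tc_t=0$, the contribution has second moment at most $2n^2\tau^22^h$.

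Given the data, the contributions of successive merges are martingale differences. There are at most $n/(2^hm)$ merges at level $h$, and at most $\log_2n$ levels. Add the symmetric procedure and normalize. The resulting estimate is unbiased given the data, and its mean squared error is at most
$$4\tau^2\log_2n/(mn).\tag{6}$$
Each level retains $O(1)$ lists and corrections, so the memory is $O(m\log(2n))$ words.

Now set $L=\lceil m/\tau^2\rceil$. If $n\le2L$ we are done. Otherwise let $U_j$ be the batch value of segment $j$. By (6) and conditional unbiasedness, the output differs from $\sum_j(n_j/n)U_j$ by at most $4\tau^2\log_2(2L)/(mn)$ in mean square.

It remains to compare this average with $U$, as for incomplete U-statistics (Blom, 1976). Write $k(x,y)=f(x)+g(y)+h(x,y)$, where $h$ has mean zero in each variable and $\mathbb Eh^2\le1$. The terms in $f$ and $g$ cancel in the difference, and the variables $h(x_s,y_t)$ are uncorrelated. With $J\le n/L$ segments,
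$$\mathbb E\Big(\sum_j\frac{n_j}nU_j-U\Big)^2=\frac{J-1}{n^2}\,\mathbb Eh^2\le\frac{\tau^2}{mn}.$$
This proves the upper bound.

For the lower bound, we show that every block of $O(M)$ examples causes an error that cannot be repaired later. We need the following lemma, in which $\eta=10^{-5}$.

**Lemma 8.** Let $r$ be sufficiently large and $u$ uniform on $\{\pm1\}^r$. Let $\tilde u\in\mathbb R^r$ and $W$ be finitely valued random variables with
$$I(u;W)\le\eta r,\qquad\mathbb E|\tilde u-u|^2\le\eta r.$$
With probability at least $3/4$, fewer than $r/16$ eigenvalues of $\operatorname{Cov}(\tilde u\mid W)$ are below $1/100$.

*Proof.* Call $W$ bad if the conclusion fails, and suppose that this has probability above $1/4$. Put $s=\lceil r/16\rceil$. For bad $W$, let $\Pi_W$ project onto $s$ eigenvectors with eigenvalues below $1/100$. Let $z_W=\mathbb E[\tilde u\mid W]$.

By Markov's inequality, given a bad $W$ we have $|\Pi_W(\tilde u-z_W)|\le\sqrt s/4$ with probability at least $0.8$. Also $|\tilde u-u|>\sqrt s/4$ has probability at most $256\eta$. Hence the event
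$$\{W\text{ is bad and }|\Pi_W(u-z_W)|\le\sqrt s/2\}$$
has probability at least $0.1$.

For fixed $W$, the function $u\mapsto|\Pi_W(u-z_W)|$ is convex and 1-Lipschitz. For uniform $u$ its second moment is at least $s$, so by concentration its median is at least $\sqrt s-8$. Under the product of the marginals, the event thus has probability at most $e^{-s/100}$ for large $s$. Data processing gives $I(u;W)\ge r/16000-\ln2>\eta r$, a contradiction. ∎

**The hard distribution.** Let $q$ be a sufficiently large multiple of $M$. Take $D$ from Lemma 7 with $\tau=\tau_{CM}/2$, and put
$$B=\lceil2q\ln(1/\eta)\rceil,\qquad\beta^2=\eta q/(2B).$$
Thus $B=O(q)$, and $\beta$ is bounded below by an absolute constant. Draw $\theta$ uniformly from $\{\pm1\}^q$, and generate the examples as follows.

- For a positive, draw a uniform index $i\in[2q]$ and a fair sign. Output $x^i$ if the sign is $+1$, and $x^0$ otherwise.
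- For a negative, draw a uniform index $j\in[q]$ and a sign of mean $\beta\theta_j$. Output $y^j$ if the sign is $+1$, and $y^0$ otherwise.

Below, conditioning on an example includes its index and sign. It suffices to bound the mean squared error averaged over $\theta$, so we may fix the coins of the algorithm.

Let $\xi_j$ be the fraction of negatives with index $j$ and sign $+1$. If the $s$-th positive has index $i_s$ and sign $\zeta_s$, then
$$U=\frac1n\sum_{s=1}^n\Big[\frac{1+\zeta_s}2(D\xi)_{i_s}+k(x_s,y^0)\Big]+(\text{a function of the negatives}).\tag{7}$$
For $n\ge CM$, the vector $\tilde\theta=(2q\xi-\mathbf1)/\beta$ satisfies
$$\mathbb E|\tilde\theta-\theta|^2\le4q^2/(\beta^2n)\le\eta q.\tag{8}$$

**Decomposition into blocks.** Cut the stream into blocks of $B$ pairs, leaving any remainder at the end. Let $\mathcal F_b$ be generated by $\theta$, all negatives, and the positives in the first $b$ blocks. Put $E_b=\mathbb E[\hat U-U\mid\mathcal F_b]$. Orthogonality of martingale increments gives
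$$\mathbb E(\hat U-U)^2\ge\sum_{b\le n/B}\mathbb E\operatorname{Var}(E_b\mid\mathcal F_{b-1}).\tag{9}$$

Fix a block $b$. For $i\in[2q]$, let $\tilde u_i$ be the sign of its first positive with index $i$, or zero if there is none. Replacing zeros by fresh signs gives a uniform $u\in\{\pm1\}^{2q}$ with
$$\mathbb E|\tilde u-u|^2\le2qe^{-B/(2q)}\le2q\eta.\tag{10}$$

Let $Z$ record the indices of all positives in the block, together with their signs other than those in $\tilde u$. Let $Y$ be the negatives in the block. Let $S,S'$ be the memory states before and after it, and put $W=(S,Y,Z,S')$.

The positives in the block are independent of $\mathcal F_{b-1}$, which determines $(S,Y)$. The state $S'$ is a function of $(S,Y,Z,\tilde u)$. This has three consequences.

1. Given $W$, the vector $\tilde u$ is independent of $\mathcal F_{b-1}$, and hence of $\xi$.
2. Since $u$ is independent of $(S,Y,Z)$, we have $I(u;W)\le M\ln2\le2q\eta$.
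3. Given $(S,Y)$, the pair $(Z,S')$ is independent of $\theta$. A sign of mean $\pm\beta$ has divergence at most $\beta^2$ from a fair sign. Therefore $I(\theta;W)\le M\ln2+B\beta^2\le\eta q$.

**The error in one block.** Earlier additions to the accumulator are determined by $\mathcal F_{b-1}$. The conditional mean of later additions depends only on $S'$ and the negatives. By (7),
$$E_b=T(W,\tilde u)-\frac1{2n}\tilde u^\top D\xi+(\text{a term determined by }\mathcal F_{b-1}\text{ and }W),$$
where $T$ collects the additions made during the block and its terms $-k(x_s,y^0)/n$.

Further conditioning on $W$ can only decrease the expected variance in (9). By the first consequence above, the resulting variance is a nonnegative quadratic polynomial in $\xi$ whose coefficients depend only on $W$. Its quadratic part has matrix $D^\top\operatorname{Cov}(\tilde u\mid W)D/(4n^2)$. Average over $\xi$ given $W$, and discard the nonnegative value at the conditional mean. This yields
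$$\mathbb E\operatorname{Var}(E_b\mid\mathcal F_{b-1})\ge\frac1{4n^2}\,\mathbb E\operatorname{tr}\big[D^\top\operatorname{Cov}(\tilde u\mid W)\,D\operatorname{Cov}(\xi\mid W)\big].\tag{11}$$

By (8), (10) and the two information bounds, Lemma 8 applies to both $\tilde u$ and $\tilde\theta$. With probability at least $1/2$,
$$\operatorname{Cov}(\tilde u\mid W)\succeq\frac{\Pi_1}{100},\qquad\operatorname{Cov}(\xi\mid W)\succeq\frac{\beta^2\,\Pi_2}{400q^2},$$
for orthogonal projectors of coranks less than $q/8$ and $q/16$. The matrix $D-\Pi_1D\Pi_2$ then has rank less than $q/4$. Lemma 7 and the Eckart–Young theorem give
$$\|\Pi_1D\Pi_2\|_F^2\ge\frac q4\cdot\frac{q\tau^2}{64}.$$
Thus (11) is at least $c\tau^2/n^2$. Summing over the $\lfloor n/B\rfloor$ blocks gives $c\tau^2/(Mn)$, as required. ∎

### 5.4 Proofs of Corollary 4 and Theorem 5

**Proof of Corollary 4.** Compress the positives using the first of the two losses defining $\bar\tau_m$, and the negatives using the second. For each $w$, the estimate $k_w(\hat P,\hat Q)$ has error at most $3\bar\tau_m/\sqrt m$. With probability $0.9$, the median of $O(\log(2|\mathcal W|))$ independent copies is within $9\bar\tau_m/\sqrt m$ for all $w$. Minimize this median.

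In the lower bound of Theorem 1, Bob's distributions $Q^\pm$ are point masses. He can therefore realize a column $(w,y)$ by supplying the negative $y$ and querying $w$. For the other loss, exchange the classes. ∎

For Theorem 5 we need the residual of halfspace membership.

**Lemma 9.** For $k(x,H)=\mathbb I[x\in H]$, with $H$ an open halfspace in $\mathbb R^d$ and $d\ge1$, we have $\tau_m=\Theta_d(m^{-1/(2d)})$.

*Proof.* Halfspaces have shatter function $O(n^d)$. By the packing lemma (Haussler, 1995; Matoušek, 1999), for each $\mu$ there are $m$ halfspaces such that every halfspace differs from one of them on a set of measure $O_d(m^{-1/d})$. This gives the upper bound.

On the uniform sphere $S^d$, the kernel $\operatorname{sgn}(x^\top y)$ has eigenvalues of magnitude $\Theta_d(j^{-(d+1)/2})$ and multiplicity $\Theta_d(j^{d-1})$ for odd $j$ (Rubin, 1999). Their squares beyond the first $m$ sum to $\Omega_d(m^{-1/d})$. Central projection turns this kernel into $2k-1$, up to a sign depending on $x$. Such signs preserve singular values, and the constant has rank one. ∎

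**Proof of Theorem 5.** As a function of either instance, the AUC kernel of a linear scorer is the average of the indicators of an open and a closed halfspace. Thus $\bar\tau_m=O_d(m^{-1/(2d)})$. The true and estimated values depend only on how the scorer orders the data, and there are $n^{O(d)}$ such orders. The proof of Corollary 4 now gives the upper bound.

For the lower bound, suppose Alice's positives have distribution $P$ on a known finite set, and Bob wants to estimate $P(H)$. Shift $H$ slightly so that its boundary avoids this set, without changing membership. Let $w_1$ be its inward unit normal, $e$ a unit vector orthogonal to $w_1$, and $o$ a point strictly outside $H$.

Bob chooses affinely independent points $z_1,\dots,z_d$ on the boundary of $H$ with
$$e^\top z_1>e^\top z_2=\dots=e^\top z_d.$$
He translates them along $-e$ until $e$ ranks them below $o$ and below all of Alice's possible points. These are the negatives, with equal masses. Let $\bar z$ be their centroid, and put $z^*=\bar z+\delta w_1$ for a small $\delta>0$.

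Among the positives, Alice's examples receive mass $\gamma=1/(4d)$. Bob adds $o$ with mass $t\in[0,1/2]$, and $z^*$ with mass $1-\gamma-t$. There are two types of nonzero scorer $w$.

- Suppose $w^\top z^*\ge w^\top z_i$ for all $i$. The vectors $z_i-\bar z$ positively span $w_1^\perp$, so $w$ makes an angle $O(\delta)$ with $w_1$. For small $\delta$, its AUC is at most $1-\gamma-t+\gamma P(H)$. Equality holds at $w_1$.
- Otherwise some negative outranks $z^*$. The AUC is then at most $(1-\gamma-t)(1-1/d)+\gamma+t$. Equality holds at $e$.

The first optimum minus the second is
$$(1-\gamma-t)/d-\gamma-t+\gamma P(H).$$
This is positive at $t=0$ and negative at $t=1/2$. Whenever its magnitude exceeds $\epsilon$, the type of an $\epsilon$-optimal scorer reveals its sign.

Alice sends the states of $O(\log(1/\epsilon))$ independent runs. Bob continues each of them for every $t$ in a grid of spacing $\Theta(\epsilon)$, and takes majority votes. With probability $0.99$, he finds $P(H)$ to within $O_d(\epsilon)$.

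These are exactly the queries needed for the reduction from Index in Section 5.1. By Lemma 9, that reduction applies with $q=\Theta_d(\epsilon^{-2d/(d+1)})$. Hence $M\log(1/\epsilon)=\Omega_d(q)$. ∎

## 6 Examples

The table gives the optimal memory for error $\epsilon$, up to logarithmic factors and the word length. Scores lie in $[-1,1]$, and losses are rescaled to be bounded by one. The last column applies when its value lies between a large constant and a small multiple of $n$.

| Loss | $\tau_m$ | One pass | Two passes | Independent |
|---|---|---|---|---|
| Square, $(1-x+y)^2$ | $0$ for $m\ge3$ | $1$ | $1$ | $1$ |
| Hinge, $(1-x+y)_+$ | $m^{-3/2}$ | $\epsilon^{-1/2}$ | $\epsilon^{-2/5}$ | $(\epsilon\sqrt n)^{-1/2}$ |
| AUC | $m^{-1/2}$ | $\epsilon^{-1}$ | $\epsilon^{-2/3}$ | $(\epsilon\sqrt n)^{-1}$ |
| Concordance in the plane | $\tilde\Theta(m^{-1/2})$ | $\epsilon^{-1}$ | $\epsilon^{-2/3}$ | $(\epsilon\sqrt n)^{-1}$ |
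| Large Hadamard matrix | $\Theta(1)$ | $\epsilon^{-2}$ | $\epsilon^{-1}$ | $(\epsilon\sqrt n)^{-2}$ |

The square loss has rank three, and a Hadamard matrix has equal singular values. The AUC row follows from Lemma 9 with $d=1$.

For the hinge loss, choose $O(m)$ knots so that each open interval between them has length and $\mu$-mass at most $1/m$. For each $y$, linear interpolation in $x$ is exact outside one interval and has error at most $1/m$ inside it. This gives $\tau_m=O(m^{-3/2})$. Conversely, take $x$ uniform on $[0,1]$ and $y$ uniform on $[-1,0]$. The loss is then the kernel of double integration, whose singular values are $\Theta(j^{-2})$.

The concordance loss is $\operatorname{sgn}(x_1-y_1)\operatorname{sgn}(x_2-y_2)$. Fixing the second coordinates shows that $\tau_m=\Omega(m^{-1/2})$. For the upper bound, divide each axis into $O(m)$ ordered cells, each a single point or of marginal $\mu$-mass at most $1/m$. Comparing cells in place of coordinates changes the loss by $O(m^{-1/2})$ in $L^2$. Each comparison matrix factors as an inner product of vectors whose norms have product $O(\log m)$ (Kwapień and Pełczyński, 1970). Their product therefore has trace norm $O(\log^2m)$ under any distributions, and $\tau_m=O(m^{-1/2}\log^2m)$.

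Up to normalization, Kendall's tau is $V(P)=k(P,P)$ for this loss. Feeding each item to both classes transfers the upper bounds of Theorems 1 and 2. The identity
$$2k(P,Q)=4V\big((P+Q)/2\big)-V(P)-V(Q)$$
transfers the lower bounds. Kendall's tau thus takes memory $\tilde\Theta(1/\epsilon)$ in one pass, and $\tilde\Theta(\epsilon^{-2/3})$ in any larger constant number of passes.

## 7 Conclusion

The memory needed for a pairwise loss is determined by its distance from low rank under the least favorable distributions. The square loss and the random buffer correspond to the two extremes, $\tau_m=0$ and $\tau_m=\Theta(1)$, and a balanced reservoir attains the optimal rate throughout the range between them.

Our bounds leave a gap of one word length, and further logarithmic factors for independent streams. For a general family of losses, our lower bound concerns evaluating the objective, and finding only a minimizer can be easier. It would be interesting to characterize that problem as well, and to extend Theorems 2 and 3 to losses on three or more examples.
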